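# A Short Proof of Schnabel's Termination Theorems for Nonlinear Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Schnabel's method tests the constraints $c_i(x)\le 0$, $i=1,\dots,m$, for feasibility by minimizing $\frac1p\sum_i w(p\,c_i(x))$ for increasing values of $p$. We prove his four termination theorems together by one short, direct argument. Suppose that the global minima are attained, and that $w$ is nondecreasing, vanishes at $0$, has a finite negative limit at $-\infty$, and is unbounded above. Then for all large $p$, either the minimum is positive, which proves infeasibility, or the minimizer satisfies the constraints to a prescribed tolerance. Strictly infeasible systems give a positive minimum, and strictly feasible systems give a feasible minimizer. The underlying estimate is Schnabel's. The simplification comes from proving his last theorem first, which eliminates a case division and an appeal to convexity.

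## 1. Introduction

This note concerns an algorithm of Schnabel [6] for the following problem.

$$
\begin{aligned}
&\text{Given a nonempty } D\subseteq R^n \text{ and } c_i:D\to R,\ i=1,\dots,m,\\
&\text{find } x\in D \text{ with every } c_i(x)\le 0,\ \text{or show that there is none.}
\end{aligned}\tag{1.1}
$$

Any linear side constraints are absorbed into $D$. Nothing further is assumed about $D$ or the $c_i$.

The algorithm solves a sequence of minimization problems indexed by a parameter $p$. The main result of [6] is that, if these are solved globally, a finite $p$ settles (1.1) for strictly infeasible and strictly feasible systems, and settles it up to a given tolerance for all systems. This is the content of Theorems 3.4, 3.5, 3.6 and 3.8 of that paper. (All such numbers refer to the 1980 report. We have not compared it with the later journal version.)

Those theorems receive four separate proofs, three of them by contradiction. The longest is that of Theorem 3.8. It introduces an auxiliary tolerance and divides into two cases, using Theorem 3.4 in one and strict convexity of the weighting function in the other. We observe that Theorem 3.8 has a one-line proof which needs none of this, and that Theorems 3.4 and 3.6 are its two alternatives. The same inequality also gives Theorem 3.5.

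The inequality itself is not new. It appears in contrapositive form at (3.5), (3.8), (3.12) and (3.18) of [6], and our treatment of the strictly feasible case is Schnabel's argument stated directly. For exponential weights it is the familiar comparison of a maximum with a sum of exponentials, used in smoothing methods (see e.g., [1, 2]). A similar comparison bounds the training error in boosting [4]. Chen and Mangasarian [3] obtain exact solutions for a finite parameter under a Slater condition, for linear and convex inequalities and a particular smoothing function. Rosset, Zhu and Hastie [5], and later Wei et al. [7], prove margin results related to our Section 4. We know of no proof other than Schnabel's that covers all four theorems for general weighting functions.

Section 2 recalls the algorithm. Section 3 contains the theorem, its proof, and an example on the sharpness of the bounds. Section 4 considers particular weighting functions, and Section 5 is a summary. We first fix the terminology, which follows [6].

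**Definition 1.1.** Let $\varepsilon<0<\delta$. A point $x\in D$ is *feasible* if every $c_i(x)\le0$, and *within $\delta$ of feasibility* if every $c_i(x)\le\delta$. The system $\{c_i\}$ is

- *feasible* if it has a feasible point;
- *strictly $\varepsilon$ feasible* if some $z\in D$ has $c_i(z)\le\varepsilon$ for all $i$;
- *strictly $\delta$ infeasible* if $\max_i c_i(x)\ge\delta$ for all $x\in D$.

It is *strictly feasible*, or *strictly infeasible*, if the corresponding property holds for some $\varepsilon$, or some $\delta$.

## 2. The class of algorithms

The algorithm is built on a *weighting function* $w:R\to R$. In [6] this is twice continuously differentiable, with $w'>0$, $w''>0$, $w(0)=0$, a finite limit $\ell<0$ at $-\infty$, and limit $+\infty$ at $+\infty$. The standard example is $w(y)=e^y-1$. The results below list the properties of $w$ that they need.

**Definition 2.1.** For $p>0$, let

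$$
\phi(x,p)=\frac1p\sum_{i=1}^m w(p\,c_i(x)).
$$

We write $x_*(p)$ for any global minimizer of $\phi(\cdot,p)$ over $D$, and $\phi_*(p)$ for the minimum value. As in [6], use of this notation presumes that the minimum is attained.

**Algorithm 2.2** (Schnabel). For each $p$ in a positive sequence increasing to infinity:

1. Compute $x_*(p)$.
2. If $\phi_*(p)>0$, report that the system is infeasible and stop.
3. If $x_*(p)$ is feasible, return it and stop.

In practice, step 3 also accepts a point within $\delta$ of feasibility. The original algorithm begins with an additional step at $p=0$, which has no bearing on what happens for large $p$.

Step 2 is justified whenever $w$ is nondecreasing and $w(0)=0$. At a feasible point every term of $\phi$ is then nonpositive, so a feasible system has $\phi_*(p)\le0$.

## 3. Termination properties of the class of algorithms

Since $w$ is bounded below, a bound on $\phi$ gives a bound on each of its terms, and hence on each constraint. The theorem results from applying this at two levels. Parts (a), (b), (c) and (d) contain Theorems 3.8, 3.4, 3.6 and 3.5 of [6], respectively.

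**Theorem 3.1.** *Let $w:R\to R$ be nondecreasing, with a finite limit $\ell<0$ at $-\infty$. Let $\phi$, $x_*$, $\phi_*$ be as in Definition 2.1, and let $\varepsilon<0<\delta$.*

*Suppose that $w(y)\to+\infty$ as $y\to+\infty$, and choose $y_1>0$ with $w(y_1)>-(m-1)\ell$. Then for every $p\ge y_1/\delta$:*

*(a) Either $\phi_*(p)>0$, or $c_j(x_*(p))<\delta$ for all $j$.*

*(b) If $\{c_i\}$ is strictly $\delta$ infeasible, then $\phi_*(p)>0$.*

*(c) If $\{c_i\}$ is feasible and $w(0)=0$, then $c_j(x_*(p))<\delta$ for all $j$.*

*Suppose instead only that $w(0)=0$, and choose $y_2<0$ with $m\,w(y_2)<(m-1)\ell$, as is possible because $m\ell<(m-1)\ell$. Then for every $p\ge y_2/\varepsilon$:*

*(d) If $\{c_i\}$ is strictly $\varepsilon$ feasible, then $c_j(x_*(p))<0$ for all $j$.*

**Proof:** Write $x=x_*(p)$. Each of the $m$ terms of $p\,\phi(x,p)$ is at least $\ell$, so for every $j$,

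$$
w(p\,c_j(x))\ \le\ p\,\phi_*(p)-(m-1)\ell. \tag{3.1}
$$

If $\phi_*(p)\le0$, the right side is less than $w(y_1)\le w(p\delta)$, so $c_j(x)<\delta$ by monotonicity. This proves (a). Strict $\delta$ infeasibility excludes the second alternative in (a), giving (b). A feasible point has $\phi\le0$ when $w(0)=0$, which excludes the first, giving (c).

For (d), take $z$ with every $c_i(z)\le\varepsilon$. Since $p\varepsilon\le y_2$, we have $p\,\phi_*(p)\le p\,\phi(z,p)\le m\,w(y_2)<(m-1)\ell$. The right side of (3.1) is thus less than $0=w(0)$, so $c_j(x)<0$. ∎

To see where the saving arises, note that [6] proves (a) by comparing $x_*(p)$ with a nearly feasible point. Such a point may not exist, which forces the case division. When it does exist, its value of $\phi$ may be positive, and convexity is used at (3.19) of [6] to control that value. But (a) needs proof only when $\phi_*(p)\le0$, and then zero is already an adequate bound. Convexity is in fact absent from the stated hypotheses of Theorem 3.8 of [6], so the argument above also establishes that theorem in the generality in which it is stated.

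Nothing is lost in the constants. If $w$ is strictly increasing and $m\ge2$, then $w>\ell$ everywhere and (3.1) is strict. The same proof then allows equality in the choices of $y_1$ and $y_2$:

$$
w(y_1)=-(m-1)\ell,\qquad m\,w(y_2)=(m-1)\ell. \tag{3.2}
$$

This gives the bounds of [6] in (b), (c) and (d). In (a) it gives $y_1/\delta$ in place of $(m+1)y_1/\delta$.

Nor does the proof need exact minimization to bound the constraints. Inequality (3.1) holds at every $x\in D$, with $\phi(x,p)$ in place of $\phi_*(p)$. So for $p$ as in the theorem, any $x$ with $\phi(x,p)\le0$ is within $\delta$ of feasibility, and in (d) any $x$ with $\phi(x,p)\le\phi(z,p)$ is feasible.

The following example shows that, over arbitrary domains, the bounds given by (3.2) cannot be lowered.

**Example 3.2.** Let $m\ge2$, let $w$ have all the properties listed at the start of Section 2, and define $y_1,y_2$ by (3.2). Take $D=\{0,1\}$, with $c_1(1)=a>0$ and $c_2(1)=\dots=c_m(1)=-K$. Then

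$$
p\,\phi(1,p)\ \to\ w(pa)+(m-1)\ell\qquad\text{as } K\to\infty. \tag{3.3}
$$

Suppose first that $0<p<y_1/\delta$, and choose $a$ with $\delta<a<y_1/p$. The limit (3.3) is negative, so $\phi(1,p)<0$ for large $K$. If every $c_i(0)=0$, the system is feasible and $x_*(p)=1$, so the conclusions of (a) and (c) fail. If every $c_i(0)=a$, the system is strictly $\delta$ infeasible, and the conclusion of (b) fails.

Now suppose that $0<p<y_2/\varepsilon$, and let every $c_i(0)=\varepsilon$. Then $p\,\phi(0,p)=m\,w(p\varepsilon)>(m-1)\ell$. For small $a$ and large $K$, (3.3) gives $\phi(1,p)<\phi(0,p)$. The minimizer is then infeasible, and the conclusion of (d) fails.

## 4. Choice of the weighting function

The bounds in Theorem 3.1 depend on $w$ only through $y_1$ and $y_2$. For $w(y)=e^y-1$ and $m\ge2$, (3.2) gives $y_1=\ln m$ and $y_2=-\ln m$. Since $w$ need only be nondecreasing, the theorem also covers functions that equal $\ell$ for $y\le-\sigma<0$, such as the one credited to Zang in [6]. For these one may take $y_2=-\sigma$, whatever the value of $m$.

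Schnabel also asks how far inside the feasible set the minimizer lies. His criterion, Theorem 4.1 of [6], is one more reading of (3.1).

**Theorem 4.1.** *Let $w$ be strictly increasing, with a finite limit $\ell$ at $-\infty$, and put $\hat w=w-\ell$. Let $\varepsilon<\hat\varepsilon<0$, and let $\{c_i\}$ be strictly $\varepsilon$ feasible. If $p>0$ and $m\,\hat w(p\varepsilon)\le\hat w(p\hat\varepsilon)$, then $c_j(x_*(p))\le\hat\varepsilon$ for all $j$.*

**Proof:** Strict $\varepsilon$ feasibility gives $p\,\phi_*(p)\le m\,w(p\varepsilon)$. Subtracting $\ell$ from both sides of (3.1), which uses only $w\ge\ell$, we obtain

$$
\hat w(p\,c_j(x_*(p)))\le p\,\phi_*(p)-m\ell\le m\,\hat w(p\varepsilon)\le\hat w(p\hat\varepsilon).
$$

Since $\hat w$ is strictly increasing, the result follows. ∎

For $w(y)=e^y-1$, the condition on $p$ reads $p\ge(\ln m)/(\hat\varepsilon-\varepsilon)$.

## 5. Summary and directions for further work

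The four termination theorems of [6] follow from one inequality, used once to bound the constraints by $\delta$ and once to bound them by $0$. The proof needs no smoothness or convexity. For Schnabel's weighting functions and $m\ge2$, it recovers three of his bounds on $p$ and divides the fourth by $m+1$.

Two limitations remain. As in [6], a report of infeasibility is only as reliable as the global minimization behind it. Also, Example 3.2 uses a two-point domain, so it does not decide whether smaller values of $p$ suffice for restricted classes of problems, such as convex constraints on a convex domain.
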